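\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\err}{\mathcal R_{01}}
\newcommand{\hG}{\widehat h_{\rm G}}
\newcommand{\hMV}{\widehat h_{\rm MV}}
\DeclareMathOperator{\sign}{sign}

\title{A Margin Threshold for Leaky Straight-Through Estimators\\ in Two-Layer Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

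\begin{document}
\maketitle

\begin{abstract}
Ying recently showed that a zero-initialized two-layer binary-activation network, trained with hinge loss and the identity straight-through estimator (STE), attains the optimal misclassification rate $R^2/(\gamma^2n)$ on data of radius $R$ and margin $\gamma$. We determine how far the surrogate can move from the identity before this guarantee is lost. For the leaky-ReLU surrogate with slopes $\alpha\in(0,1)$ and $1$, there is a positive critical value of $\gamma/R$. It has order $\sqrt{1-\alpha}$ for all $\alpha$, and it equals $(\frac14+o(1))\sqrt{1-\alpha}$ as $\alpha\to1$. The upper bound is a perceptron-type mistake bound, which preserves the optimal rate. The lower bound is a separable distribution on three points in $\R^3$ on which, with high probability, the test error stays bounded away from zero forever, at every admissible width and for every nonincreasing step-size sequence. At smaller margins, the errors of the randomized iterate and of the majority vote can be arbitrarily close to one.
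\end{abstract}

\section{Introduction}
Deep networks are expensive to store and evaluate, and quantizing their activations is a common way to lower the cost. A quantized activation has zero derivative almost everywhere, so back-propagation through it carries no information. A straight-through estimator (STE) \cite{bengio2013} keeps the quantizer in the forward pass and differentiates a surrogate function in the backward pass. The user must choose this surrogate.

Theory gives conflicting advice on the choice. For Gaussian inputs and a teacher network, Yin et al.\ \cite{yin2019} proved that ReLU-type surrogates give descent directions and that the identity can be unstable. Without a model for the inputs, Ying \cite{ying2026} obtained a strong guarantee for the identity. In a zero-initialized two-layer network with a saturated output layer, identity STE with hinge loss follows a rank-one trajectory and coincides with the perceptron. A randomized one-pass iterate therefore has expected error at most $R^2/(\gamma^2n)$ on every distribution of radius $R$ and margin $\gamma$ \cite[Theorem~6.2]{ying2026}.

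That rate is minimax optimal, so any improvement must come from enlarging the class of training rules it covers. The natural first candidate is the leaky-ReLU surrogate, with slope $1$ on the positive half-line and slope $\alpha$ on the negative half-line. It joins the identity ($\alpha=1$) to the ReLU ($\alpha=0$). There is good reason to expect the guarantee to persist: if the forward pass also uses the leaky ReLU, training makes finitely many updates for every $\alpha\in(0,1)$ and every positive margin \cite{brutzkus2018}.

In this paper, we show that with a binary forward pass the guarantee fails for every $\alpha\in(0,1)$, and we locate the margin at which it fails. The starting point is that the trajectory now has rank two, with one vector for each output sign. The two vectors move apart exactly when the network gives the wrong sign with only one group of units active. Their difference then gains a multiple of the input, whatever its label. This drift competes with the usual progress toward the separator, and for $\alpha$ near one the balance is reached at
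\[
1-\alpha\;\sim\;\frac{16\gamma^2}{R^2}.
\]
We make three contributions.
\begin{enumerate}
\item We extend the bound of \cite{ying2026} to every surrogate with slopes in $[\alpha,1]$, provided $\gamma^2/R^2>\frac{1-\alpha}{1+\alpha}$. For the leaky surrogate, a finer potential weakens this condition by a factor of eight (Theorem~\ref{thm:upper}).

\item We construct three separable examples that leaky STE, with high probability, never classifies correctly at the same time (Theorem~\ref{thm:lower}). As a result, the critical value $\mu_c(\alpha)$ of $\gamma/R$ satisfies
\[
\frac{\sqrt{1-\alpha}}{4+7\sqrt{1-\alpha}}
\le\mu_c(\alpha)\le
\sqrt{\frac{1-\alpha}{8(1+\alpha)}}.
\]
Both sides are asymptotic to $\frac14\sqrt{1-\alpha}$ as $\alpha\to1$ (Corollary~\ref{cor:critical}).

\item For every $\alpha\in(0,1)$, we give a fixed separable distribution on which both classifiers of \cite{ying2026} have error close to one for all large $n$ (Theorem~\ref{thm:one}). Appendix~\ref{sec:appendix} transfers this conclusion, at large width, to other surrogates with a convex kink at the origin.
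\end{enumerate}

\subsection{Further discussion of related work}
\paragraph{Choice of surrogate.}
Following \cite{yin2019}, Long, Yin, and Xin \cite{long2021} proved population convergence for a class of monotone surrogates, assuming structured data and bounded iterates. Jeong, Xin, and Yin \cite{jeong2026} proved finite-sample recovery of planted weights with the ReLU surrogate and Gaussian inputs. Eilers, Memmesheimer, and Goedeke \cite{eilers2024} described surrogate-gradient training at infinite width by a kernel that need not be symmetric. Our only assumption on the data is a margin, and our main results hold at finite width. To our knowledge, no critical margin has previously been established for an STE.

\paragraph{Failures of straight-through training.}
The closest negative result is due to Eamaz \cite[Theorems~3.1 and~3.2]{eamaz2026}. It gives three inputs on which a wide, randomly initialized three-layer network with binary weights and activations has growing loss. The proof finds a nonnegative combination of margins that every training signal decreases in a kernel approximation. It applies while the cumulative step size is at most $m^c$, where $m$ is the width and $c<1/18$. We use a certificate of the same kind. Ours is exact along the whole trajectory, although one type of update can increase it. It yields failure for unlimited time, with unquantized weights, and it is matched by a convergence theorem.

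\paragraph{Perceptron arguments.}
Our upper bound builds on Novikoff's comparison of norm growth with progress along a separator \cite{novikoff1962}, which Brutzkus et al.\ \cite{brutzkus2018} extended to leaky-ReLU networks. Their argument uses homogeneity of the forward activation, which the binary activation lacks. The passage from mistakes to test error is the standard online-to-batch conversion \cite{freund1999,cesa2004}. Our lower bound also uses the classical exponential supermartingale of ruin theory.

\section{Two-layer model and rank-two dynamics}
We use the network and the loss of \cite{ying2026}. For $x\in\R^d$, let
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\1_{\{w_j^\top x>0\}},
\qquad
A_\pm=\frac{|\{j:a_j=\pm1\}|}{\sqrt m},
\]
with fixed signs $a_j\in\{-1,+1\}$. Let $(x_t,y_t)\in\R^d\times\{-1,+1\}$ be i.i.d., and let $g$ be the derivative of the surrogate. STE training on the hinge loss $(\rho-yf_W(x))_+$, with $\rho>0$ and step sizes $\eta_t>0$, starts from $w_{j,1}=0$ and sets
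\begin{equation}\label{eq:update}
w_{j,t+1}=w_{j,t}+\eta_t\beta_ty_t\frac{a_j}{\sqrt m}\,g(w_{j,t}^\top x_t)\,x_t,
\qquad
\beta_t=\1_{\{y_tf_{W_t}(x_t)<\rho\}}.
\end{equation}
A round with $\beta_t=1$ is called an \emph{update}. Identity STE has $g\equiv1$. For $\alpha\in(0,1)$, \emph{leaky STE} has
\[
g_\alpha(\xi)=\begin{cases}1,&\xi>0,\\ \alpha,&\xi\le0.\end{cases}
\]
Throughout, we write
\[
\eps=1-\alpha,\qquad \chi=\frac{1-\alpha}{1+\alpha},\qquad z=yx,\qquad z_t=y_tx_t.
\]
The following two assumptions of \cite{ying2026} are in force in the whole paper.

\begin{assumption}[Saturated output layer]\label{ass:sat}
$A_+\ge\rho$ and $A_-\ge\rho$.
\end{assumption}

\begin{assumption}[Margin]\label{ass:margin}
For some unit vector $u_\star$ and some $\gamma>0$, almost surely $\norm{x}\le R$ and $yu_\star^\top x\ge\gamma$. We call $\mu=\gamma/R\in(0,1]$ the normalized margin.
\end{assumption}

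Put $h_t=\sign f_{W_t}$ and $\err(h)=\Pr\{h(x)\ne y\}$, with $\sign0=0$. The randomized iterate is $\hG=h_\tau$, where $\tau$ is uniform on $\{1,\ldots,n\}$ and independent of the data. The majority vote is $\hMV=\sign\sum_{t=1}^nh_t$.

\begin{proposition}[Rank-two trajectory]\label{prop:rank}
There are vectors $p_t,q_t$, with $p_1=q_1=0$, such that $w_{j,t}=p_t/\sqrt m$ if $a_j=+1$ and $w_{j,t}=-q_t/\sqrt m$ if $a_j=-1$. They satisfy
\begin{equation}\label{eq:pq}
p_{t+1}=p_t+\eta_t\beta_tb_t^+z_t,
\qquad
q_{t+1}=q_t+\eta_t\beta_tb_t^-z_t,
\end{equation}
where $b_t^+=g(p_t^\top x_t/\sqrt m)$ and $b_t^-=g(-q_t^\top x_t/\sqrt m)$. Moreover:
\begin{enumerate}
\item[(a)] If $p_t^\top z>0$ and $q_t^\top z>0$, then $yf_{W_t}(x)\ge\rho$.
\item[(b)] If $y=+1$ and $p_t^\top z\le0$, or if $y=-1$ and $q_t^\top z\le0$, then $yf_{W_t}(x)\le0$.
\item[(c)] Let $g=g_\alpha$, and call an update \emph{split} if $b_t^+\ne b_t^-$. At a split update, $p_t^\top z_t\le0$ and $q_t^\top z_t\le0$, and the difference $q-p$ gains $\eta_t\eps x_t$. All other rounds leave $q-p$ unchanged.
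\end{enumerate}
\end{proposition}

\begin{proof}
Units with the same output sign start at the same point and receive the same increments. This gives \eqref{eq:pq} and
\[
f_{W_t}(x)=A_+\1_{\{p_t^\top x>0\}}-A_-\1_{\{q_t^\top x<0\}}.
\]
Parts (a) and (b) follow from this formula and Assumption~\ref{ass:sat}.

For (c), note that $b_t^+\ne b_t^-$ exactly when one of the two indicators equals one at $x_t$ and the other equals zero. If only the first equals one, the output is $A_+\ge\rho$, so an update requires $y_t=-1$. In this case $p_t^\top x_t>0$, $q_t^\top x_t\ge0$, and $(b_t^+,b_t^-)=(1,\alpha)$. If only the second equals one, an update requires $y_t=+1$. In this case $p_t^\top x_t\le0$, $q_t^\top x_t<0$, and $(b_t^+,b_t^-)=(\alpha,1)$. In both cases the two signed margins are nonpositive and $(b_t^--b_t^+)z_t=\eps x_t$.
\end{proof}

\section{Misclassification error at large margins}
For the identity surrogate $p_t=q_t$, and \eqref{eq:pq} is the perceptron. The next theorem shows that a large enough margin absorbs the difference between the two vectors.

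\begin{theorem}[Mistake and error bounds]\label{thm:upper}
Let the step size be constant. The total number of updates is at most $B$ in each of the following cases.
\begin{enumerate}
\item[(i)] The function $g$ takes values in $[\alpha,1]$ for some $\alpha\in(0,1]$, the margin satisfies $\mu^2>\chi$, and
\[
B=\frac1{\alpha(\mu^2-\chi)}.
\]
\item[(ii)] The function $g$ is $g_\alpha$, the margin satisfies $\theta^2:=\chi/(8\mu^2)<1$, and
\[
B=\frac1{\alpha\mu^2}\exp\!\left(\frac7{2(1-\theta^2)}\right).
\]
\end{enumerate}
In both cases, $\E\err(\hG)\le B/n$ and $\E\err(\hMV)\le2B/n$.
\end{theorem}

\begin{proof}
Divide $p_t,q_t$ by $\eta R$ and $z_t$ by $R$, keeping the multipliers $b_t^\pm$. Then \eqref{eq:pq} has unit step size, $\norm{z_t}\le1$, and $u_\star^\top z_t\ge\mu$. We consider only update rounds, omit the time index, and mark values after the update by a prime. Define
\[
u=\frac{p+q}2,\qquad D=\frac{p-q}2,\qquad \omega=\frac{b^++b^-}2\in[\alpha,1],
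\]
and let $H$ be the sum of $\omega$ over all earlier updates. The number of those updates is at most $H/\alpha$. Since $u'=u+\omega z$,
\begin{equation}\label{eq:progress}
\norm{u}\ge u_\star^\top u\ge\mu H.
\end{equation}
By Proposition~\ref{prop:rank}(a), every update has
$u^\top z-|D^\top z|=\min\{p^\top z,q^\top z\}\le0$. Hence
\begin{equation}\label{eq:growth}
\norm{u'}^2-\norm{u}^2\le2\omega\norm{D}+\omega^2.
\end{equation}

For (i), we have $|b^+-b^-|/2\le\chi\omega$, and so $\norm{D}\le\chi H$. The right side of \eqref{eq:growth} is therefore at most the increment of $\chi H^2+H$. Summing and using \eqref{eq:progress} gives $\mu^2H^2\le\chi H^2+H$, which proves (i).

For (ii), consider the potential
\[
V=\norm{u}^2+\frac2\chi\norm{D}^2.
\]
We claim that every update satisfies
\begin{equation}\label{eq:V}
V'-V\le\omega\Bigl(2\norm{D}+\frac32\Bigr).
\end{equation}
If the update is not split, then $D'=D$ and \eqref{eq:growth} applies. If it is split, then $\omega=(1+\alpha)/2$ and $D'=D\pm\chi\omega z$. Proposition~\ref{prop:rank}(c) gives $u^\top z\le-|D^\top z|$, so
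\[
V'-V\le2\omega u^\top z+4\omega|D^\top z|+(1+2\chi)\omega^2
\le2\omega|D^\top z|+\frac{3-\alpha}2\,\omega.
\]
This proves \eqref{eq:V}.

Now set $X=\mu^2(V-\mu^2H^2)$ and $T=1+\mu^2H$. By \eqref{eq:progress},
\[
X\ge\frac{2\mu^2}{\chi}\norm{D}^2=\frac{\norm{D}^2}{4\theta^2}\ge0.
\]
Also $T'-T=\mu^2\omega\le1\le T$ and $\mu^4(H'^2-H^2)=(T'-T)(T+T'-2)$. Thus \eqref{eq:V} implies
\[
X'\le X+(T'-T)\Bigl(4\theta\sqrt X+\frac72-T-T'\Bigr).
\]
Young's inequality gives $4\theta\sqrt X\le2X/T+2\theta^2T\le 2X/T+\theta^2(T+T')$. Since $1+2(T'-T)/T\le(T'/T)^2$, we obtain
\begin{align*}
\frac{X'}{T'^2}-\frac X{T^2}
&\le\frac72\,\frac{T'-T}{T'^2}-(1-\theta^2)\Bigl(1-\frac{T^2}{T'^2}\Bigr)\\
&\le\frac72\Bigl(\frac1T-\frac1{T'}\Bigr)-(1-\theta^2)\log\frac{T'}T,
\end{align*}
where we used $1-\xi^{-2}\ge\log\xi$ for $1\le\xi\le2$. Summing from $X=0$, $T=1$ and using $X\ge0$ yields $(1-\theta^2)\log T\le7/2$. As $H\le T/\mu^2$, this proves (ii).

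Finally, $W_t$ is independent of $(x_t,y_t)$, so $\E\err(h_t)\le\E\beta_t$. Averaging over $t$ gives the bound for $\hG$. Wherever $\hMV$ errs, at least half of $h_1,\ldots,h_n$ err, which gives the bound for $\hMV$.
\end{proof}

\begin{remark}
At $\alpha=1$, part (i) is exactly \cite[Theorem~6.2]{ying2026}. For leaky STE, part (ii) gives the optimal order $R^2/(\gamma^2n)$ whenever $\alpha$ is bounded away from zero and $\theta$ is bounded away from one.
\end{remark}

\section{Permanent failure at small margins}\label{sec:lower}
In this section and the next, $g=g_\alpha$. Fix parameters $s\in(0,1/16]$, $\ell\in(0,1]$, and $\pi\in(0,1)$. Put $\kappa=\sqrt{\eps(1-4s)}$ and
\[
v_1=(1,\sqrt s,0),\qquad
v_2=(-1,\sqrt s,0),\qquad
v_3=\bigl(1,-(3+\eps s)\sqrt s,\kappa\bigr).
\]
Let $P_{s,\ell,\pi}$ be the following distribution.
\[
\begin{array}{c|ccc}
 &\text{example 1}&\text{example 2}&\text{example 3}\\ \hline
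(x,y)&(v_1,+1)&(-v_2,-1)&(\ell v_3,+1)\\
z=yx&v_1&v_2&\ell v_3\\
\text{probability}&(1-\pi)/2&(1-\pi)/2&\pi
\end{array}
\]
When $\ell=1$, the first coordinate is a constant bias feature. For $\eps$ much smaller than $s$, the other two coordinates describe three nearly collinear points with labels $+,-,+$.

Every input has squared norm at most $1+10s+\eps$. The vector
\[
u^\circ=\Bigl(0,\ \frac1{\sqrt s},\ \frac{3+\eps s+1/\ell}\kappa\Bigr)
\]
satisfies $z^\top u^\circ=1$ for all three examples. Hence Assumption~\ref{ass:margin} holds with
\begin{equation}\label{eq:margin}
\frac\eps{\mu^2}\le(1+10s+\eps)\left(\frac\eps s+\frac{(3+s+1/\ell)^2}{1-4s}\right).
\end{equation}
The three inputs have pairwise positive inner products, because
\begin{equation}\label{eq:gram}
v_1^\top v_2=-(1-s),\qquad
v_1^\top v_3=1-3s-\eps s^2,\qquad
v_2^\top v_3=-(1+3s+\eps s^2).
\end{equation}
Let $r=v_1+2v_2+v_3=(0,-\eps s^{3/2},\kappa)$. Then
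\begin{equation}\label{eq:r}
r^\top v_1=r^\top v_2=-\eps s^2,
\qquad
0<r^\top v_3\le\eps\,v_1^\top v_3\le\eps.
\end{equation}
Indeed, $r^\top v_3/\eps=1-4s+(3+\eps s)s^2\le1-4s+4s^2\le1-3s-s^2$.

We track the following combination of signed margins:
\begin{equation}\label{eq:Psi}
\Psi_t=p_t^\top v_1+2q_t^\top v_2+q_t^\top v_3
=r^\top q_t-v_1^\top(q_t-p_t).
\end{equation}
The next lemma shows that some example is misclassified whenever $\Psi_t<0$, and that only one kind of update can increase $\Psi_t$.

\begin{lemma}[Effect of one update]\label{lem:step}
Under $P_{s,\ell,\pi}$, the following statements hold in every round $t$.
\begin{enumerate}
\item[(a)] An example triggers an update if and only if it is misclassified. For example $i\in\{1,3\}$ this happens exactly when $p_t^\top v_i\le0$, and for example $2$ exactly when $q_t^\top v_2\le0$.
\item[(b)] An update on example $1$ or $2$ decreases $\Psi$ by at least $\eta_t\alpha\eps s^2$. If it is split, the decrease is at least $\eta_t\eps(1-s)$.
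\item[(c)] If $q_t^\top v_3<0$, then the output on example $3$ is $-A_-$, and an update on it does not increase $\Psi$.
\item[(d)] If $q_t^\top v_3\ge0$, then an update on example $3$ increases $\Psi$ by at most $\eta_t\alpha\eps\ell$. If in addition $\Psi_t<0$, then example $1$ or example $2$ is misclassified.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:rank}(c), $q_t-p_t$ is a nonnegative combination of the inputs. Thus \eqref{eq:gram} gives
\begin{equation}\label{eq:order}
p_t^\top v_1\le q_t^\top v_1,\qquad
q_t^\top v_2\le p_t^\top v_2,\qquad
p_t^\top v_3\le q_t^\top v_3.
\end{equation}
Part (a) now follows from Proposition~\ref{prop:rank}(a) and (b).

By the second expression in \eqref{eq:Psi}, an update satisfies
\[
\Psi_{t+1}-\Psi_t=\eta_tb_t^-\,r^\top z_t-\eta_t\eps\,v_1^\top x_t\,\1_{\{\text{the update is split}\}}.
\]
For examples $1$ and $2$ we have $r^\top z_t=-\eps s^2$ and $v_1^\top x_t\ge1-s$, which proves (b).

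If $q_t^\top v_3<0$, then $p_t^\top v_3<0$ by \eqref{eq:order}. The output on example $3$ is therefore $-A_-$, and its update is split with $b_t^-=1$. The increment is $\eta_t\ell(r^\top v_3-\eps v_1^\top v_3)\le0$ by \eqref{eq:r}. This proves (c).

If $q_t^\top v_3\ge0$, an update on example $3$ has $b_t^-=\alpha$, and its increment is at most $\eta_t\alpha\ell\,r^\top v_3\le\eta_t\alpha\eps\ell$. If also $\Psi_t<0$, then $p_t^\top v_1<0$ or $q_t^\top v_2<0$. Together with (a), this proves (d).
\end{proof}

Consequently, while $\Psi_t<0$, an increase is possible only in states where a decrease is also possible. If example $3$ is rare or short, the decrease dominates.

\begin{lemma}[Trapping]\label{lem:trap}
Let the step sizes be nonincreasing, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:load}
\frac{2\pi\ell}{1-\pi}\le\delta^2s^2.
\end{equation}
Condition on any history of the first $k$ rounds for which $\Psi_{k+1}\le-\eta_k\eps/2$. Then, with probability at least $1-\delta$, we have $\Psi_t<0$ for all $t>k$.
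\end{lemma}

\begin{proof}
Put $\lambda=2\log(1/\delta)/(\alpha\eps\eta_k)$ and $\lambda_t=\lambda\alpha\eps\eta_t$, so that $e^{\lambda_t}\le\delta^{-2}$ for $t>k$. Suppose that $t>k$ and $\Psi_t<0$, and let $\E_t$ denote expectation given the earlier rounds. If $q_t^\top v_3<0$, Lemma~\ref{lem:step} shows that $\Psi$ cannot increase. Otherwise, parts (b) and (d) give
\begin{align*}
\E_te^{\lambda(\Psi_{t+1}-\Psi_t)}-1
&\le\pi\bigl(e^{\lambda_t\ell}-1\bigr)-\frac{1-\pi}2\bigl(1-e^{-\lambda_ts^2}\bigr)\\
&\le\bigl(1-e^{-\lambda_t}\bigr)\Bigl(\pi\ell e^{\lambda_t}-\frac{1-\pi}2s^2\Bigr)\le0.
\end{align*}
The second inequality uses $e^{c\xi}-1\le c(e^\xi-1)$ for $c\in[0,1]$ and real $\xi$. The third uses \eqref{eq:load}.

Thus $e^{\lambda\Psi_t}$, stopped when $\Psi_t$ first becomes nonnegative, is a nonnegative supermartingale. Its value at $t=k+1$ is at most $\delta^{1/\alpha}\le\delta$. By the maximal inequality, it reaches $1$ with probability at most $\delta$.
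\end{proof}

\begin{lemma}[The first two updates]\label{lem:start}
Let $k$ be the round of the second update. The first two updates use examples $(1,2)$, $(2,1)$, $(3,2)$, or $(2,3)$. The pair $(3,2)$ has probability $\pi$, and the pair $(2,3)$ has probability at most $\min\{\pi,1-\pi\}$. In each round $t\le k$, example $1$ or example $2$ is misclassified.

Moreover, $\Psi_{k+1}\le-\eta_k\eps/2$ for the pairs $(1,2)$ and $(2,1)$. The same holds for $(3,2)$ if the step size is constant and $\ell\le1/4$.
\end{lemma}

\begin{proof}
In the first round all three examples are misclassified, and $p_2=q_2=\eta_1\alpha z_1$. If that round uses example $1$ or $3$, then \eqref{eq:gram} shows that only example $2$ remains misclassified. If it uses example $2$, then exactly examples $1$ and $3$ remain misclassified. Hence $k$ is almost surely finite, the pair $(3,2)$ has probability $\pi$, and the pair $(2,3)$ has probability
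\[
\frac{1-\pi}2\cdot\frac{2\pi}{1+\pi}\le\min\{\pi,1-\pi\}.
\]
In every case $p_k^\top x_k=q_k^\top x_k\ne0$, so the second update is split. Since $\Psi_1=0$, Lemma~\ref{lem:step} gives $\Psi_{k+1}\le-\eta_k\eps(1-s)$ for $(1,2)$ and $(2,1)$. For $(3,2)$ with constant step size $\eta$, it gives $\Psi_{k+1}\le-\eta\eps(1-s-\ell)$.
\end{proof}

\begin{theorem}[Permanent failure on three separable points]\label{thm:lower}
Let $\alpha\in(0,1)$, $s\in(0,1/16]$, and $\delta\in(0,1/4]$. Take $\ell=1$ and $\pi=\delta^2s^2/4$. For every saturated output layer and every nonincreasing step-size sequence, leaky STE on $P_{s,1,\pi}$ satisfies
\[
\Pr\bigl\{\err(h_t)\ge\pi\ \text{ for all }t\ge1\bigr\}\ge1-2\delta.
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:load} holds because $\pi\le1/2$. By Lemma~\ref{lem:start}, the first two updates use the pair $(1,2)$ or $(2,1)$ with probability at least $1-2\pi\ge1-\delta$. Given any such history, Lemma~\ref{lem:trap} shows that $\Psi_t<0$ for all $t>k$ with probability at least $1-\delta$.

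On this event some example is misclassified in every round. For $t\le k$ this follows from Lemma~\ref{lem:start}, and for $t>k$ from Lemma~\ref{lem:step}(c) and (d). Each example has probability at least $\pi$.
\end{proof}

\begin{definition}[Critical margin]
Fix a saturated output layer and a constant step size. Let $\mu_c(\alpha)$ be the supremum of all $\mu$ for which some distribution with normalized margin $\mu$, in some dimension, gives $\limsup_{n\to\infty}\E\err(\hG)>0$ under leaky STE.
\end{definition}

\begin{corollary}[Location of the critical margin]\label{cor:critical}
For every $\alpha\in(0,1)$,
\begin{equation}\label{eq:critical}
\frac{\sqrt{1-\alpha}}{4+7\sqrt{1-\alpha}}
\le\mu_c(\alpha)\le
\sqrt{\frac{1-\alpha}{8(1+\alpha)}}.
\end{equation}
In particular, $\mu_c(\alpha)/\sqrt{1-\alpha}\to1/4$ as $\alpha\to1$.

The error in this limit can be bounded below uniformly in $\alpha$. For every $c\in(0,1/4)$ there is $c'>0$ such that, for all $\alpha$ close enough to one, some three-point distribution has $\mu\ge c\sqrt{1-\alpha}$ and $\E\err(h_t)\ge c'$ for every $t$.
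\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(ii). For the lower bound, write $\xi=\sqrt\eps\in(0,1)$ and apply Theorem~\ref{thm:lower} with $s=\xi/16$ and $\delta=1/4$. Since $(4+\xi/16)^2\le(16+7\xi)(1-\xi/4)$, inequality \eqref{eq:margin} gives
\[
\frac\eps{\mu^2}\le\Bigl(1+\frac58\xi+\xi^2\Bigr)(16+23\xi)
=16+33\xi+\frac{243}8\xi^2+23\xi^3\le(4+7\xi)^2.
\]
This proves \eqref{eq:critical}.

For the last assertion, fix $s\in(0,1/16]$ so small that $(1+10s)(4+s)^2/(1-4s)<c^{-2}$. By \eqref{eq:margin} with $\ell=1$, we have $\mu\ge c\sqrt\eps$ for all small $\eps$. Theorem~\ref{thm:lower} with $\delta=1/4$ gives the claim with $c'=s^2/128$.
\end{proof}

\begin{remark}[Sampling noise is not the cause]
Replace the increment in \eqref{eq:update} by its expectation under the distribution of Theorem~\ref{thm:lower}, and allow arbitrary positive step sizes. The difference $q_t-p_t$ is still a nonnegative combination of the inputs, so Lemma~\ref{lem:step} applies to each term of the expectation. In the first round, and whenever $\Psi_t<0\le q_t^\top v_3$, the increment of $\Psi$ is at most $\eta_t\alpha\eps(\pi-(1-\pi)s^2/2)<0$. If $q_t^\top v_3<0$, it is nonpositive. Hence population training also has error at least $\pi$ in every round.
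\end{remark}

\begin{remark}[No convex latent loss]
The convex representation of \cite[Theorem~3.1]{ying2026} does not extend to the leaky update map. Suppose that, for some inner product on pairs $(p,q)$, the update direction of each example were everywhere a negative subgradient of a convex function. All three directions vanish at $(u^\circ,u^\circ)$, so this pair would be a common minimizer. After $N$ updates with constant step size $\eta$, the distance to it would be $O(\sqrt N)$. Since $p^\top u^\circ\ge\eta\alpha N$, the number of updates would be bounded, contradicting Theorem~\ref{thm:lower}.
\end{remark}

\section{Misclassification error close to one}
Theorem~\ref{thm:lower} meets condition \eqref{eq:load} by making example $3$ rare. We can also meet it by making example $3$ short, and then give this example almost all the probability. To use this, we show that the other two examples are seldom misclassified.

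\begin{lemma}[Few updates on the first two examples]\label{lem:few}
Run leaky STE on $P_{s,\ell,\pi}$ with a constant step size. The first $n$ rounds contain at most $2(1+\ell n)/(\alpha s)^2$ updates on examples $1$ and $2$.
\end{lemma}

\begin{proof}
By scaling, assume that $\eta=1$. At a given time, let $N$ count the updates made on examples $1$ and $2$, and let $M$ count the split updates among them. Let $L$ be $\ell$ times the number of updates made on example $3$. At all times,
\begin{equation}\label{eq:caps}
p^\top v_1\le2+L,\qquad q^\top v_2\le2.
\end{equation}
Indeed, an update on example $1$ starts from $p^\top v_1\le0$ and adds at most $1+s$. An update on example $2$ lowers $p^\top v_1$, and one on example $3$ adds at most $\ell$. Similarly, $q^\top v_2$ increases only at an update on example $2$, which starts from $q^\top v_2\le0$ and adds at most $1+s$.

The vector $v=v_1+v_2$ satisfies $v^\top v_1=v^\top v_2=2s$ and $v^\top v_3\ge-1/2$. Therefore
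\begin{equation}\label{eq:floor}
\min\{p^\top v,q^\top v\}\ge2\alpha sN-L/2.
\end{equation}
Just before a split update on example $1$, we have $q^\top v_1\le0$, and hence $q^\top v\le2$. Just before a split update on example $2$, we have $p^\top v_2\le0$, and hence $p^\top v\le2+L$. In either case \eqref{eq:floor} gives $N\le(1+L)/(\alpha s)$. Since $L$ is nondecreasing, $M\le1+(1+L)/(\alpha s)$ at all times.

Proposition~\ref{prop:rank}(c) gives $(q-p)^\top v_1\le2M+L$. Combining this with \eqref{eq:caps} and \eqref{eq:floor},
\[
2\alpha sN-\frac L2\le q^\top v_2+p^\top v_1+(q-p)^\top v_1\le4+2L+2M.
\]
Thus $2\alpha sN\le6+\frac52L+2(1+L)/(\alpha s)\le4(1+L)/(\alpha s)$. The claim follows from $L\le\ell n$.
\end{proof}

\begin{theorem}[Error close to one]\label{thm:one}
Let $\alpha\in(0,1)$, $s\in(0,1/16]$, and $\delta\in(0,1/4]$. Take $\pi=1-\delta$ and $\ell=\alpha^2s^2\delta^3/8$. Then $P_{s,\ell,\pi}$ has normalized margin at least $\frac\ell2\sqrt{1-\alpha}$. For every saturated output layer, every constant step size, and every $n\ge1/\ell$, leaky STE satisfies
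\[
\E\err(\hG)\ge1-5\delta,
\qquad
\E\err(\hMV)\ge1-5\delta.
\]
\end{theorem}

\begin{proof}
Since $\ell\le s^2/512$, inequality \eqref{eq:margin} gives
\[
\frac{\eps\ell^2}{\mu^2}\le\frac{21}8\Bigl(\frac{\ell^2}s+\frac43(1+4\ell)^2\Bigr)\le4,
\]
which is the margin bound.

Condition \eqref{eq:load} holds because $2\ell/\delta\le\delta^2s^2$. In Lemma~\ref{lem:start}, only the pair $(2,3)$ must be excluded, and it has probability at most $\delta$. By Lemma~\ref{lem:trap}, the event $\mathcal E$ that $\Psi_t<0$ for all $t>k$ has probability at least $1-2\delta$. On $\mathcal E$, any round in which examples $1$ and $2$ are both classified correctly has $t>k$. Lemma~\ref{lem:step}(c) and (d) then show that the output on example $3$ is $-A_-$.

Let $Z_n$ count the rounds $t\le n$ in which $h_t$ misclassifies example $1$ or $2$. Each such round produces an update on one of these examples with conditional probability at least $\delta/2$. Lemma~\ref{lem:few} and $\ell n\ge1$ give
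\[
\E Z_n\le\frac2\delta\cdot\frac{4\ell n}{(\alpha s)^2}=\delta^2n.
\]
By Markov's inequality, $\mathcal E\cap\{Z_n\le\delta n\}$ has probability at least $1-3\delta$. On this event, at least $(1-\delta)n$ iterates assign the label $-1$ to example $3$. The average error of the iterates is then at least $(1-\delta)^2$, and the majority vote has error at least $1-\delta$. Finally, $(1-3\delta)(1-\delta)^2\ge1-5\delta$.
\end{proof}

\begin{remark}[Scope]
The errors counted in Theorem~\ref{thm:one} are outputs of strictly wrong sign, so they do not depend on how ties are treated. This theorem uses a smaller margin than Corollary~\ref{cor:critical}, and we do not claim error close to one near the threshold. The two bounds in \eqref{eq:critical} agree asymptotically and always differ by a factor below four, but we have not determined $\mu_c(\alpha)$ exactly for fixed $\alpha$. As in \cite{ying2026}, all results concern zero initialization.
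\end{remark}

\appendix

\section{General surrogates at large width}\label{sec:appendix}
In a wide network the pre-activations stay near zero for a long time. Only the behavior of $g$ at the origin then matters.

\begin{proposition}[The role of continuity at the origin]
Fix a constant step size $\eta$. Suppose that $g$ has finite one-sided limits at zero, with $0<g(0-)=g(0)\le g(0+)$.
\begin{enumerate}
\item[(i)] If $g(0)=g(0+)$, then for all $R$ and $\gamma$ there is $m_0$ such that STE makes at most $2R^2/\gamma^2$ updates whenever $m\ge m_0$.
\item[(ii)] If $g(0)<g(0+)$, then for every $\delta\in(0,1/4]$ there are a separable three-point distribution and a number $n_0$ with the following property. For each $n\ge n_0$ and all sufficiently large $m$, depending on $n$, both $\hG$ and $\hMV$ have expected error at least $1-5\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), choose $\alpha<1$ so close to one that $\alpha(\mu^2-\chi)\ge\mu^2/2$. Choose an open interval $I$ around zero on which $g\ge\alpha G$, where $G=\sup_Ig<\infty$. Let $\widetilde g$ equal $g$ on $I$ and $G$ elsewhere. Theorem~\ref{thm:upper}(i), applied to $\widetilde g/G$ with step size $\eta G$, shows that training with $\widetilde g$ makes at most $2/\mu^2$ updates. Its pre-activations are therefore at most $2\eta GR^2/(\mu^2\sqrt m)$ in absolute value. For large $m$ they stay in $I$, and the runs with $g$ and $\widetilde g$ coincide.

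For (ii), rescale $\eta$ so that $g(0+)=1$, and put $\alpha=g(0)$. Use the distribution of Theorem~\ref{thm:one}, with $s$ transcendental over $\mathbb Q(\alpha,\delta)$. We first show that the leaky run has no zero pre-activation on the three inputs after round one. For $t\ge2$, each of $p_t/\eta$ and $q_t/\eta$ has the form $c_1v_1+c_2v_2+c_3\ell v_3$, with nonnegative coefficients in $\mathbb Q(\alpha)$ that are not all zero. Fix $i$ and view inner products with $v_i$ as polynomials in $s$. The polynomials $v_1^\top v_i$ and $v_2^\top v_i$ have the same leading term, while $\ell v_3^\top v_i$ has strictly larger degree. The combination is therefore a nonzero polynomial over $\mathbb Q(\alpha,\delta)$, and it does not vanish at $s$.

Now fix $n$ and one of the $3^n$ possible sample sequences. By Lemma~\ref{lem:step}(a), the leaky vectors $p_t,q_t$ do not depend on the saturated output layer. We claim that the vectors obtained with $g$ converge to them as $m\to\infty$. The first updates agree. If the claim holds in round $t\ge2$, then for large $m$ all pre-activations on the three inputs have the same signs in both runs. The runs then make the same decision to update, and the multipliers $b_t^\pm$ converge to the leaky multipliers. This proves the claim in round $t+1$.

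Hence, for large $m$, the classifiers $h_1,\ldots,h_n$ of the two runs agree on the three inputs for every sample sequence. Theorem~\ref{thm:one} completes the proof.
\end{proof}

\end{document}
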